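# Polylogarithmic Regret under Arbitrary Bounded Disturbances for Identifiable, Self-Exciting Markov Jump Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **We study quadratic control of an unknown Markov jump linear system (MJLS) with observed states and modes and a known, positive transition matrix. The disturbance is an arbitrary bounded sequence that does not react to the modes, and regret is averaged over the modes. We show that random switching can do the work of an exploration signal. Suppose the system lies in a known compact class of stabilizable systems that is identifiable in closed loop (for instance, the input matrices are known) and satisfies an algebraic condition called self-excitation. Then a deterministic algorithm, given the horizon $T$ and the disturbance bound but no stabilizing controller, has regret $\mathcal O(\log^3T)$ for every disturbance sequence. The benchmark is the best linear policy in hindsight with a prescribed stability margin. Almost every stabilizable system with three or more modes is self-exciting. With one mode, and on an open set of scalar two-mode systems, regret $\Omega(\sqrt T)$ can be forced even when the input matrices are known.**

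## I. Introduction

The price of learning a linear quadratic regulator depends on what is known about the plant and the noise. Under white noise, a fully unknown plant costs regret of order $\sqrt T$ [3]. The regret becomes polylogarithmic when the data produced by the optimal feedback identify the plant, for example when the input matrix is known [4], [5]. The boundary between these regimes is studied in [6]–[8]. Under arbitrary bounded disturbances, the regret is polylogarithmic for a known plant [9], [10] and $\tilde{\mathcal O}(\sqrt T)$ for an unknown one [10]. All of these logarithmic bounds need either stochastic noise or known dynamics. If both are missing, a disturbance can imitate a modeling error, and probing the plant to tell them apart is expensive.

A Markov jump linear system has a second source of randomness, its mode sequence. We ask whether this randomness, which costs the controller nothing, can replace probing. The obstacle is that the controller sees the mode. For some disturbances, the optimal input cancels the effect of the switching on the state. We give an algebraic condition that excludes this cancellation and an algorithm that exploits it.

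Regret for unknown MJLS has been analyzed under stochastic noise, given a stabilizing controller. Sattar et al. [2] prove high-probability bounds of order $\sqrt T$, and polylogarithmic bounds for known input matrices. Sayedana, Afshari, Caines and Mahajan [1] define a regret that fixes the noise path and averages over the modes. They state an $\mathcal O(\sqrt T\log T)$ bound relative to a subset of the noise paths and ask for guarantees without such a subset. Their criterion is our starting point: once the noise path is fixed, the modes act as a randomized experiment on the plant.

Several of our tools are borrowed. The cost decomposition is a jump-system version of the one in [9]. Randomized inputs are used for estimation under arbitrary noise in [11], [12], and inverse probability weights go back to [13]. Our forecaster combines defensive forecasting [14], [15] with the potential of [16] and the treatment of delays in [17]. Discarding inconsistent models is used for stabilization in [18]. The main new step is to show that a defensive forecaster is forced to keep the plant excited.

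### A. Contributions

All results assume observed states and modes, a known positive transition matrix, and disturbances that do not react to the modes.

- For compact, closed-loop identifiable classes of self-exciting systems, we give a deterministic algorithm with $\mathcal O(\log^3T)$ regret for every disturbance sequence with a known bound. No noise path is excluded.
- We prove that self-excitation holds on an open set of full measure among stabilizable systems with at least three modes.
- We show that fewer modes do not suffice in general. With known input matrices, the minimax regret is $\Omega(\sqrt T)$ near every stabilizable one-mode system with invertible $A$ and nonzero $B$, and on an open set of scalar two-mode systems.
- Near a self-exciting system with invertible state matrices, we determine exactly which affine classes admit polylogarithmic regret. The answer is the same for arbitrary disturbances as for white noise.

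### B. Organization

Sections II and III give the background and the learning problem. Section IV bounds the regret of a general family of policies, and Section V describes the algorithm. Section VI states the main results and Section VII concludes. Proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Lambda^2=x^\top\Lambda x$. Vertical stacking is denoted by $\operatorname{vec}$ or $[\,\cdot\,;\,\cdot\,]$. The $s$-th basis vector is $\mathbf 1_s$, and $\operatorname{clip}$ is the projection onto the unit ball. For a family $X=\{X_s\}$ indexed by modes, $\bar X_s=\sum_{s'}H_{ss'}X_{s'}$. For families of matrices, $\|X\|=\max_s\|X_s\|$. If $q_t(s)$ is a vector for each mode, $q_t$ is the stacked vector.

## II. Background on Markov Jump Linear Systems

### A. Optimal control

The mode $s_t\in\mathcal S=\{1,\dots,d\}$, $t\ge0$, is a stationary Markov chain whose transition matrix $H$ has positive entries. Let $\mathcal F_t=\sigma(s_{0:t})$. The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ satisfy

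$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+w_t,\qquad x_1=0. \tag{1}$$

Put $\theta_s=[A_s,B_s]$, $\theta=\{\theta_s\}$ and $z_t=\operatorname{vec}(x_t,u_t)$. The per-step cost is $c(x,s,u)=x^\top Q_sx+u^\top R_su$, with $Q_s,R_s\succ0$.

We call $\theta$ *stabilizable* if some gains $\{K_s\}$ make $x_{t+1}=(A_{s_t}-B_{s_t}K_{s_t})x_t$ mean square stable.

**Proposition 1** ([20, Ch. 4 and App. A]). *If $\theta$ is stabilizable, the equations*

$$\Lambda_s=R_s+B_s^\top\bar P_sB_s,\quad L_s=\Lambda_s^{-1}B_s^\top\bar P_sA_s,\quad P_s=Q_s+A_s^\top\bar P_sA_s-L_s^\top\Lambda_sL_s$$

*have a unique positive semidefinite solution $\{P_s\}$, and the closed loop $F_s=A_s-B_sL_s$ is mean square stable.*

These equations imply

$$P_s=Q_s+L_s^\top R_sL_s+F_s^\top\bar P_sF_s,\qquad R_sL_s=B_s^\top\bar P_sF_s. \tag{2}$$

In particular, $F_s=(I+B_sR_s^{-1}B_s^\top\bar P_s)^{-1}A_s$.

The derivative of the Riccati equations in $P$ is the map $X\mapsto\{X_s-F_s^\top\bar X_sF_s\}$, which is invertible by mean square stability. By the implicit function theorem, the stabilizable pairs $(\theta,H)$ form an open set on which $P,L,F$ are real analytic.

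### B. The cost along a fixed disturbance sequence

Fix $w=w_{1:T}$, with $w_t=0$ at all other times. A policy $\pi$ chooses $u_t$ from $(x_{1:t},s_{0:t},u_{1:t-1})$ and possibly an independent random seed. Its cost is

$$J_T^\pi(\theta,w)=\mathbb E\sum_{t=1}^Tc(x_t,s_t,u_t).$$

Starting from $g_{T+1}=0$, define

$$\eta_t(s)=\bar P_sw_t+\bar g_{t+1}(s),\quad g_t(s)=F_s^\top\eta_t(s),\quad q_t(s)=-\Lambda_s^{-1}B_s^\top\eta_t(s). \tag{3}$$

These vectors are not random. Unrolling (3) gives $q_t=\sum_{j\ge0}\Psi_j(\theta)w_{t+j}$, which defines the matrices $\Psi_j(\theta)$.

**Proposition 2.** *There is a number $J^\circ$, independent of the policy, such that every policy with finite cost satisfies*

$$J_T^\pi+\mathbb E\|x_{T+1}\|^2_{P_{s_{T+1}}}=J^\circ+\mathbb E\sum_{t=1}^T\|u_t+L_{s_t}x_t-q_t(s_t)\|^2_{\Lambda_{s_t}}. \tag{4}$$

*On a compact set of stabilizable systems, there are $C$ and $\beta<1$ such that*

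$$\|\Psi_j(\theta)\|\le C\beta^j,\quad \|\Psi_j(\theta)-\Psi_j(\theta')\|\le C\beta^j\|\theta-\theta'\|,\quad \|g_t\|\le C\sum_{j\ge0}\beta^j\|w_{t+j}\|. \tag{5}$$

See Appendix I for the proof.

## III. The learning problem

### A. Regret definition

The learner knows $H$, $Q$, $R$, $T$ and a compact set $\Theta$ containing $\theta$. About the disturbance, it knows only that $\|w_t\|\le1$. The sequence $w$ may depend on $\theta$ and on the learner's algorithm, but it is fixed before the modes are drawn.

Fix $\kappa>0$ and $\gamma\in(0,1)$.

**Definition 1.** *The class $\Pi_\theta$ consists of the policies whose closed-loop response on $\theta$ has the form*

$$z_t=\sum_{j=1}^{t-1}\Gamma_j(s_{t-j},\dots,s_t)\,w_{t-j},\qquad \mathbb E\|\Gamma_j\|^2\le\kappa^2\gamma^{2j}.$$

The **regret** of a policy $\pi$ is

$$\mathcal R_T^\pi(\theta,w)=J_T^\pi(\theta,w)-\inf_{\pi'\in\Pi_\theta}J_T^{\pi'}(\theta,w).$$

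Any given stabilizing gains belong to $\Pi_\theta$ when $\kappa$ is large and $\gamma$ is close to one. This includes $u_t=-L_{s_t}x_t$, the benchmark of [1]. For a deterministic policy, $\mathcal R_T^\pi$ then dominates the regret of [1] along the noise path $w$.

### B. Assumptions on the model class

For $\chi=(x,\{u_s\},w,\{p_s\})$ and $\lambda\in\mathbb C$, define the matrix pencil $\mathcal N(\lambda)=\mathcal N_0+\lambda\mathcal N_1$ by

$$\mathcal N(\lambda)\chi=\begin{pmatrix}A_sx+B_su_s+w-\lambda x\\ R_su_s+\lambda B_s^\top\bar p_s\\ Q_sx-p_s+\lambda A_s^\top\bar p_s\end{pmatrix}_{s\in\mathcal S}. \tag{6}$$

**Definition 2.** *A* silent motion *is a complex vector $\chi\ne0$ with $\mathcal N(\lambda)\chi=0$ for some $|\lambda|\le1$. A stabilizable system is* self-exciting *if it has no silent motion and the matrices $\{F_s\}$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.*

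The first row of (6) says that the next state is the same in every mode. The other two rows are the first-order conditions for optimality, with costate $p$. A silent motion is thus a stationary trajectory on which the switching leaves no trace. The pencil has $(d-2)n$ more rows than columns, which explains the role of three modes.

**Assumption 1.** *Every $\theta\in\Theta$ is stabilizable and self-exciting.*

**Assumption 2** (Closed-loop identifiability). *There is $c>0$ such that, for all $\theta,\theta'\in\Theta$,*

$$\max_s\big\|(\theta'_s-\theta_s)[I;-L_s(\theta)]\big\|\ge c\|\theta'-\theta\|.$$

Assumption 2 always holds when the input matrices are known. It can also hold when they are not.

*Example 1.* Let $x_{t+1}=(a\pm\frac12)x_t+bu_t+w_t$, with the sign chosen by a fair coin and $Q=R=1$. Let $(a,b)$ be unknown in a compact subset of $\{|a|<1,\ b\ne0\}$. Here $\bar P$ does not depend on the mode, and the two optimal gains differ by $b\bar P/(1+b^2\bar P)\ne0$. This gives Assumption 2.

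In a silent motion, $\bar p_s$, and hence $u_s$, does not depend on $s$. The first row of (6) then gives $x=0$, and the third gives $\bar p=\lambda a\bar p$. Thus $\chi=0$, and Assumption 1 holds.

From now on, $c$ and $C$ denote positive constants that depend only on $\Theta,H,Q,R,\kappa,\gamma$, unless stated otherwise. We take $\beta\ge\gamma$ in (5) and put

$$h=\lceil\log T/\log(1/\beta)\rceil,\qquad \ell=\log^3T.$$

## IV. An upper bound on regret for defensive policies

Our policies plan an input $u_t(s)$ for each mode before seeing $s_t$, and then apply $u_t(s_t)$. Define

$$\psi_t=\operatorname{vec}(x_t,u_t(1),\dots,u_t(d)),\qquad\tilde\psi_t=\frac{\psi_t}{1+\|\psi_t\|^2},\qquad a_t=\min\{1,\|\psi_t\|\}.$$

These signals are zero for $t\le0$. Let $I_t(s)=1\{s_t=s\}/H_{s_{t-1}s}$, so that $\mathbb E[I_t(s)\mid\mathcal F_{t-1}]=1$. For each word $\sigma$ of $1$ to $n+1$ modes, define an *instrument* by $\zeta_1^\sigma=0$ and

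$$\zeta_{t+1}^{s}=(I_t(s)-I_t(1))\,\tilde\psi_t,\qquad\zeta_{t+1}^{\sigma s}=I_t(s)\,\zeta_t^\sigma. \tag{7}$$

An instrument compares two mode histories that differ only in their first letter.

The feature vector $\Phi_t$, of dimension at most $Ch$, stacks:

1. $\mathbf 1_{s_{t-1}}\otimes\psi_t$ and $\mathbf 1_{s_{t-1}}\otimes\mathbf 1_{s_{t-j}}\otimes\psi_{t-j}$ for $1\le j\le h$;
2. $\tilde\psi_{t-j}$ for $0\le j\le h$;
3. all the instruments $\zeta_t^\sigma$.

Let $\mathcal B\subset\mathbb R^{dm}$ be the closed ball about zero of radius $1+\sup_{\theta\in\Theta}\sum_j\|\Psi_j(\theta)\|$.

**Definition 3** (Defensive policy). *Let $\hat\theta_t\in\Theta$ be a model computed deterministically before $s_t$ is seen. Define the targets*

$$\hat q_t=\sum_{j=0}^{\min\{h-1,T-t\}}\Psi_j(\hat\theta_t)\operatorname{clip}\big(x_{t+j+1}-\hat\theta_{t,s_{t+j}}z_{t+j}\big)\in\mathcal B.$$

*With sums over $1\le i<t$ and $i\equiv t\pmod h$, let*

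$$S_t=\sum_i(v_i-\hat q_i)\Phi_i^\top,\qquad W_t=I+\sum_i\Phi_i\Phi_i^\top.$$

*The policy plans $u_t(s)=-L_s(\hat\theta_t)x_t+v_t(s)$, where $v_t\in\mathcal B$ satisfies*

$$(v_t-y)^\top S_tW_t^{-1}\Phi_t\le0\quad\text{for all }y\in\mathcal B. \tag{8}$$

The targets appearing in $S_t$ are available before $s_t$ is seen. The feature $\Phi_t$ depends continuously on $v_t$. Brouwer's theorem, applied to $v\mapsto\operatorname{proj}_{\mathcal B}(v-S_tW_t^{-1}\Phi_t(v))$, therefore gives a solution of (8). Ties are broken by a fixed rule, here and below. Since $w$ is fixed, $\psi_t$ and $\Phi_t$ are $\mathcal F_{t-1}$-measurable.

**Lemma 1.** *Let $U=Ch^2\log(2+\sum_{t\le T}\|\Phi_t\|^2)$, for a suitable $C$. On every mode path, for every $\tau\le T$ and every matrix $M$,*

$$\Big|\sum_{t\le\tau}(v_t-\hat q_t)^\top M\Phi_t\Big|^2\le U\Big(h\|M\|_F^2+\sum_{t\le\tau}\|M\Phi_t\|^2\Big). \tag{9}$$

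Quantities without a model argument refer to the true system. Put

$$r_t(s)=u_t(s)+L_sx_t-q_t(s),\qquad e_t=r_t-(v_t-\hat q_t).$$

Thus $r_t$ is the residual in (4), and $e_t$ is the error in the learner's evaluation of it.

**Theorem 1.** *If $\Theta$ is a compact set of stabilizable systems, every defensive policy satisfies*

$$\mathcal R_T^\pi(\theta,w)\le C\,\mathbb E\Big[h+U+\sum_{t=1}^T\|e_t\|^2\Big].$$

Both statements are proved in Appendix I.

## V. An instrumental variable based learning algorithm

### A. Overview of the learning algorithm

The algorithm is a defensive policy whose model is constant over episodes. A disturbance may vanish for long periods, so episodes are measured by the accumulated energy $\sum a_t^2$.

There are two parameters, a tolerance $\varepsilon\in(0,1)$ and a constant $C_1\ge1$. Episode $k\ge1$ occupies a set of times $\mathcal T^{(k)}$, uses a model $\hat\theta^{(k)}$, and has the budget $E^{(k)}=2^kC_1\ell$. It ends when its energy reaches $E^{(k)}$, or when a transition *refutes* its model:

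$$\|x_{t+1}-\hat\theta^{(k)}_{s_t}z_t\|>1+\varepsilon\|z_t\|. \tag{10}$$

The first $N$ episodes try the $N$ points of an $\varepsilon$-net contained in $\Theta$. Later episodes use estimates.

### B. The system identification algorithm

The residual of the true model is $w_t$, which is uncorrelated with the instruments. We measure the correlation for a candidate $\vartheta$ by

$$\mathcal L_i(\vartheta)=\max_\sigma\Big\|\sum_{t\in\mathcal T^{(i)}}(x_{t+1}-\vartheta_{s_t}z_t)(\zeta_{t+1}^\sigma)^\top\Big\|.$$

Let $\Theta_k$ be the set of $\vartheta\in\Theta$ with $\|x_{t+1}-\vartheta_{s_t}z_t\|\le1$ at all times before episode $k$. This set is compact and contains $\theta$. For $k>N$, choose

$$\hat\theta^{(k)}\in\arg\min_{\vartheta\in\Theta_k}\ \max_{i<k}\ \mathcal L_i(\vartheta)/\sqrt{E^{(i)}}. \tag{11}$$

```
Algorithm 1: Defensive control with the switching as an instrument
input: class Θ, horizon T, tolerance ε, constant C1

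for episode k = 1, 2, ... (until time T) do
    if k ≤ N, take the k-th net point as the model;
    otherwise compute the model by (11).
    repeat
        Solve (8) and plan u_t(s) for every mode s.
        Observe s_t, apply u_t(s_t), and observe x_{t+1}.
    until the episode's energy reaches E^(k), or (10) holds
end
```

The forecaster and the instruments are not reset between episodes.

## VI. The main results

### A. Identification and regret

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon$ be small enough, and let $p\ge1$. There is $C'$ such that the following holds when $C_1$ and $T$ are large enough. For every $\theta\in\Theta$ and every $w$ with $\|w_t\|\le1$, with probability at least $1-T^{-p}$,*

$$\|\hat\theta^{(k)}-\theta\|^2\le C'\,\frac{\log T}{E^{(k)}}\qquad\text{in every episode }k>N.$$

See Appendix II for the proof.

**Theorem 3** (Regret for every disturbance sequence). *Let Assumptions 1 and 2 hold. If $\varepsilon$ is small enough and $C_1$ is large enough, there is $C''$ such that Algorithm 1 satisfies*

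$$\sup_{\theta\in\Theta}\ \sup_{w:\ \|w_t\|\le1}\ \mathcal R_T^\pi(\theta,w)\le C''\log^3T\qquad\text{for all }T\ge2.$$

*The choices of $\varepsilon$, $C_1$ and $C''$ depend only on $\Theta,H,Q,R,\kappa,\gamma$.*

See Appendix III for the proof.

### B. Three modes suffice

**Theorem 4.** *Fix $n,m,Q,R$. The self-exciting pairs $(\theta,H)$ form an open set. If $d\ge3$, Lebesgue almost every stabilizable pair is self-exciting.*

See Appendix IV for the proof.

### C. Lower bounds and an exact criterion

For a stabilizable $\theta^\circ$ and a linear space $\mathcal V$ of perturbations, let

$$\Theta_r=\{\theta^\circ+\Delta:\ \Delta\in\mathcal V,\ \|\Delta\|\le r\}.$$

Call $(\theta^\circ,\mathcal V)$ *hard* if there are $c>0$ and benchmark constants $\kappa,\gamma$ with the following property. For every $r>0$ and all large $T$, every policy, randomized or not, has regret at least $c\sqrt T$ for some $\theta\in\Theta_r$ and some $w$ with $\|w_t\|\le1$. Increasing $\kappa$ or $\gamma$ preserves this property.

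**Theorem 5** (One or two modes). *Let $\mathcal V$ consist of all perturbations of the state matrices, so that the input matrices are known. Then $(\theta^\circ,\mathcal V)$ is hard in both of the following cases:*

1. *$d=1$, $A$ is invertible and $B\ne0$.*
2. *$d=2$, $n=m=1$, $Q_s=R_s=1$, and $(\theta^\circ,H)$ is close enough to $A=(\frac12,-\frac12)$, $B=(2,1)$, $H_{ss'}=\frac12$.*

These classes satisfy Assumption 2 for small $r$. Hence self-excitation cannot be dropped from Theorem 3, and three cannot be replaced by two in Theorem 4.

**Theorem 6** (Exact local criterion). *Let $\theta^\circ$ be self-exciting, with every $A_s$ invertible, and let $\mathcal V$ be any linear space of perturbations.*

1. *If no nonzero $\Delta\in\mathcal V$ satisfies $\Delta_s[I;-L_s(\theta^\circ)]=0$ for all $s$, then Algorithm 1 has regret $\mathcal O(\log^3T)$ on $\Theta_r$ for all small $r$.*
2. *Otherwise $(\theta^\circ,\mathcal V)$ is hard. The lower bound already holds in expectation under a bounded i.i.d. noise, against the optimal feedback $u_t=-L_{s_t}x_t$.*

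Both theorems are proved in Appendix V. Part 2 of Theorem 6 adapts the invisible-direction argument of [3], [6], [19] and does not use self-excitation. It applies in particular when all system matrices are unknown, as in [1].

## VII. Conclusion and Future Directions

For closed-loop identifiable classes of self-exciting MJLS, the switching separates modeling errors from arbitrary bounded disturbances at polylogarithmic cost. Self-excitation is generic with three or more modes, whereas one or two modes can force $\sqrt T$ regret.

The results concern the dependence on $T$. Our constants grow exponentially with the size of the net, and we make no claim of computational efficiency. We also do not claim that the exponent three is optimal or that self-excitation is necessary. An exact criterion for two modes, and extensions to unknown or sparse transition matrices, remain open.

## References

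[1] B. Sayedana, M. Afshari, P. E. Caines, and A. Mahajan, "Relative almost sure regret bounds for certainty equivalence control of Markov jump systems," in *IEEE Conference on Decision and Control*, 2023.

[2] Y. Sattar, Z. Du, D. A. Tarzanagh, L. Balzano, N. Ozay, and S. Oymak, "Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds," arXiv:2111.07018.

[3] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," in *ICML*, 2020.

[4] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," in *ICML*, 2020.

[5] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "On adaptive linear–quadratic regulators," *Automatica*, vol. 117, 2020.

[6] I. Ziemann and H. Sandberg, "On uninformative optimal policies in adaptive LQR with unknown B-matrix," in *L4DC*, 2021.

[7] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

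[8] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[9] D. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," in *ICML*, 2020.

[10] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," in *NeurIPS*, 2020.

[11] E. Hazan, S. Kakade, and K. Singh, "The nonstochastic control problem," in *ALT*, 2020.

[12] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[13] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

[14] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *AISTATS*, 2005.

[15] V. Vovk, "Leading strategies in competitive on-line prediction," *Theoret. Comput. Sci.*, vol. 405, 2008.

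[16] K. Azoury and M. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

[17] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[18] D. Ho, H. Le, J. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *AISTATS*, 2021.

[19] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems Control Lett.*, vol. 8, 1986.

[20] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

## Appendix I. Proof of Theorem 1

**Proof of Proposition 2.** Write $s=s_t$ and $\Upsilon_t=x_t^\top P_sx_t+2x_t^\top g_t(s)$. Substitute $x_{t+1}=F_sx_t+B_s(u_t+L_sx_t)+w_t$ and use (2) and (3). Conditionally on $\mathcal F_t$ and the seed, the mean of $c(x_t,s,u_t)+\Upsilon_{t+1}-\Upsilon_t$ is

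$$\|u_t+L_sx_t-q_t(s)\|^2_{\Lambda_s}-\|q_t(s)\|^2_{\Lambda_s}+w_t^\top\bar P_sw_t+2w_t^\top\bar g_{t+1}(s).$$

The last three terms do not depend on the policy. Summing gives (4).

Let $\mathcal K$ be the block matrix with blocks $H_{ss'}F_{s'}^\top$. Then $\eta_t=\sum_j\mathcal K^j[\bar P_1;\dots;\bar P_d]w_{t+j}$. By (2), $F_s^\top\bar P_sF_s\preceq(1-c)P_s$ uniformly on the compact set. Hence closed-loop products decay geometrically in mean square, and Jensen's inequality gives $\|\mathcal K^j\|\le C\beta_0^j$ for some $\beta_0<1$.

Analytic functions are Lipschitz on compact subsets of their domain. Telescoping therefore gives

$$\|\mathcal K(\theta)^j-\mathcal K(\theta')^j\|\le Cj\beta_0^{j-1}\|\theta-\theta'\|.$$

Any $\beta\in(\beta_0,1)$ yields (5). ∎

**Proof of Lemma 1.** Fix a residue class modulo $h$ and put $U_t=\operatorname{Tr}(S_tW_t^{-1}S_t^\top)$. Since $W_{t+h}=W_t+\Phi_t\Phi_t^\top$,

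$$U_{t+h}\le U_t+2(v_t-\hat q_t)^\top S_tW_{t+h}^{-1}\Phi_t+\|v_t-\hat q_t\|^2\,\Phi_t^\top W_{t+h}^{-1}\Phi_t.$$

The vector $W_{t+h}^{-1}\Phi_t$ is a positive multiple of $W_t^{-1}\Phi_t$, so the middle term is nonpositive by (8). The last term is at most $C\log(\det W_{t+h}/\det W_t)$.

There are $h$ classes, each of dimension at most $Ch$. Their potentials thus sum to at most $U$ at every time. Now apply

$$|\operatorname{Tr}(SM^\top)|^2\le\operatorname{Tr}(SW^{-1}S^\top)\operatorname{Tr}(MWM^\top)$$

in each class, and Cauchy–Schwarz across the classes. ∎

**Proof of Theorem 1.** Fix $\pi'\in\Pi_\theta$. By stationarity, its trajectory satisfies

$$\mathbb E[u_t+L_{s_t}x_t\mid s_t=s]=\sum_{j\ge1}M_{s,j}w_{t-j},$$

where $M_{s,j}$ does not depend on $t$ and $\|M_{s,j}\|\le C\beta^j$. Let $f_t(s)$ be this sum truncated at $j=h$. The truncation error is at most $C/T$, and the terminal term of $\pi'$ in (4) is at most $C$. Jensen's inequality gives

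$$J_T^{\pi'}\ge J^\circ+\mathbb E\sum_t\|f_t(s_t)-q_t(s_t)\|^2_{\Lambda_{s_t}}-C.$$

Along the learner's trajectory, put $\delta_t(s)=u_t(s)+L_sx_t-f_t(s)$ and $\Omega_t=\operatorname{diag}_s(H_{s_{t-1}s}\Lambda_s)$. Then $f_t-q_t=r_t-\delta_t$ and $cI\preceq\Omega_t\preceq CI$. Using (4) and conditioning on $\mathcal F_{t-1}$,

$$J_T^\pi-J_T^{\pi'}\le C+\mathbb E\sum_t\big(2r_t^\top\Omega_t\delta_t-\delta_t^\top\Omega_t\delta_t\big).$$

Substitute $w_{t-j}=x_{t-j+1}-\theta_{s_{t-j}}z_{t-j}$ in $f_t$. The first group of features then gives $\Omega_t\delta_t=M\Phi_t$ for a fixed matrix with $\|M\|_F\le C$.

Let $X=\sum_t\|\delta_t\|^2$. By (9) and $r_t=v_t-\hat q_t+e_t$, the sum inside the expectation is at most

$$C\sqrt{U(h+X)}+C\sqrt{X\textstyle\sum_t\|e_t\|^2}-cX\le C\Big(h+U+\sum_t\|e_t\|^2\Big).\qquad∎$$

## Appendix II. Proof of Theorem 2

The constants $c,C$ do not depend on $\varepsilon$, $p$ or $C_1$. The constants $C'$ may depend on $\varepsilon$ and $p$, but not on $C_1$. The horizon is large throughout.

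### A. Elementary bounds and stability

Set $\psi_{T+1}=\operatorname{vec}(x_{T+1},0)$, $\hat\theta_{T+1}=\hat\theta_T$ and $b_t=a_t^2+a_{t+1}^2$. Since $v_t$ and $w_t$ are bounded,

$$\|\psi_t\|\le C(1+\|x_t\|),\qquad1+\|\psi_{t+1}\|\le C(1+\|\psi_t\|).$$

Separating norms above and below one gives

$$\|w_t\|^2\le Cb_t,\qquad\|\psi_t\|^2\le C(\|x_t\|^2+a_t^2),\qquad\|\psi_{t+j}\|\,\|\tilde\psi_t\|\le C^{j+1}a_ta_{t+j}. \tag{12}$$

Let $\varepsilon_t=\|\hat\theta_t-\theta\|$. We have $e_t(s)=(L_s-L_s(\hat\theta_t))x_t+\hat q_t(s)-q_t(s)$. Clipping is nonexpansive and fixes $w_t$, so (5) gives

$$\|e_t\|\le C\varepsilon_t\|x_t\|+C\sum_{j<h}\beta^j\Big(\varepsilon_t\|w_{t+j}\|+\min\{1,\varepsilon_t\|\psi_{t+j}\|\}\Big)+\frac CT, \tag{13}$$

where terms beyond time $T$ are omitted. The total energy up to the end of episode $k$ is at most $\sum_{i\le k}(E^{(i)}+1)\le4E^{(k)}$.

Suppose that step $t$ does not refute $\vartheta=\hat\theta_t$. Then

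$$\|x_{t+1}-F_{s_t}(\vartheta)x_t\|\le C+C\varepsilon\|x_t\|.$$

For small $\varepsilon$ and any $\vartheta'\in\Theta$ within $2\varepsilon$ of $\vartheta$, (2) and Young's inequality give

$$x_{t+1}^\top\bar P_{s_t}(\vartheta')x_{t+1}\le(1-c)\,x_t^\top P_{s_t}(\vartheta)x_t+Cb_t. \tag{14}$$

Indeed, they give this bound with $C$ in place of $Cb_t$, which suffices if $\|\psi_t\|\ge1$. If $\|\psi_t\|<1$, then $\|x_{t+1}\|\le C$ and the left side is at most $Ca_{t+1}^2$.

Call a step *irregular* if it refutes the model or changes it by more than $2\varepsilon$. Let $j_t$ count the irregular steps before time $t$.

**Lemma 2.** *For a suitable constant $C_0\ge1$, the process $V_t=C_0^{-j_t}x_t^\top P_{s_t}(\hat\theta_t)x_t$ satisfies*

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-c)V_t+Cb_t. \tag{15}$$

*Moreover, $\mathbb E\|\psi_t\|^{2+2\alpha}\le T^{C_2}$ for all $t$, where $\alpha>0$ and $C_2$ do not depend on $p$ or $C_1$.*

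*Proof.* At regular steps, use (14). At every step, (12) gives $\|x_{t+1}\|^2\le C(\|x_t\|^2+b_t)$. A large $C_0$ therefore gives (15) at irregular steps too.

We also have $V_{t+1}\le C(V_t+1)$. For small $\alpha$,

$$\mathbb E[V_{t+1}^{1+\alpha}\mid\mathcal F_t]\le C^\alpha(V_t+1)^\alpha\big((1-c)V_t+C\big)\le(1-c/2)V_t^{1+\alpha}+C.$$

Thus $\mathbb EV_t^{1+\alpha}\le C$.

It remains to bound $j_t$, which is at most the number of episodes. At most $\log_2T$ episodes exhaust their budgets. If the model of an episode $k>N$ is refuted, all later models fit the refuting transition to within one. By (10), they are more than $\varepsilon$ away from that model. The number of these refutations is thus at most a packing number of $\Theta$. So $j_t$ is at most $\log_2T$ plus a constant depending on $\varepsilon$, and $C_0^{j_t}$ is polynomial in $T$. ∎

### B. A high-probability event

Call an episode *accurate* if its model is within $\varepsilon$ of $\theta$. Such a model is never refuted. Let $K_0\ge1$ be a constant, to be fixed in Step 2 below independently of $\varepsilon$.

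**Lemma 3.** *With probability at least $1-T^{-p}$, the following hold.*

**(G1)** *$\max_t\|\psi_t\|\le T^{C'}$, and hence $U\le C'\ell$.*

**(G2)** *In every episode $k$, for all $s$ and $\sigma$, the sums over $\mathcal T^{(k)}$ of*

$$w_t(\zeta_{t+1}^\sigma)^\top,\quad q_t(\zeta_t^\sigma)^\top,\quad(I_t(s)-1)\psi_t(\zeta_t^\sigma)^\top,\quad(I_t(s)-1)\psi_t\tilde\psi_t^\top$$

*have norm at most $C'\sqrt{E^{(k)}\log T}$.*

**(G3)** *In every accurate episode $k$, for $K\in\{K_0,1/\varepsilon\}$,*

$$\sum_{t\in\mathcal T^{(k)}}\min\{\|\psi_t\|^2,K^2\}\le CE^{(k)},$$

*where $C$ does not depend on $K$.*

*Proof.* (G1) follows from Lemma 2 and Markov's inequality.

For (G2), a word of length $j$ satisfies $\|\zeta_t^\sigma\|\le C\|\tilde\psi_{t-j}\|$ and $\mathbb E[\zeta_t^\sigma\mid\mathcal F_{t-j-1}]=0$. Recall that $w_t$ and $q_t$ are bounded and not random. By (12), each entry $m_t$ of each listed matrix is therefore $\mathcal F_t$-measurable and satisfies

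$$|m_t|\le Ca_{t-j},\qquad\mathbb E[m_t\mid\mathcal F_{t-j-1}]=0$$

for a fixed $j\le n+1$. The bound $a_{t-j}$ is $\mathcal F_{t-j-1}$-measurable.

Along each residue class modulo $j+1$, Hoeffding's lemma shows that $\exp(\lambda\sum m_t-C\lambda^2\sum a_{t-j}^2)$ is a supermartingale. Apply the maximal inequality with a union bound over $\lambda=\pm2^{-i}\sqrt{\log T}$, $0\le i\le\log_2T$. Outside an event of probability $T^{-p}/3$,

$$\Big|\sum_{t\le\tau}m_t\Big|\le C'\Big[\Big(1+\sum_{t\le\tau}a_t^2\Big)\log T\Big]^{1/2}$$

for all entries and all $\tau$. Using this at both ends of an episode gives (G2).

For (G3), let the episode start at $t_0$, and put $V_t^\circ=x_t^\top P_{s_t}(\hat\theta^{(k)})x_t$. By (14) and $1-y\le e^{-y}$, the process

$$(K^2+V_t^\circ)\exp\Big(\sum_{i=t_0}^{t-1}\frac{cV_i^\circ-Cb_i}{K^2+V_i^\circ}\Big),$$

stopped one step after the episode, is a nonnegative supermartingale. It exceeds $T^{p+2}$ times its initial value with probability at most $T^{-p-2}$. Otherwise, taking logarithms and using (G1),

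$$\sum_{t\in\mathcal T^{(k)}}\min\{V_t^\circ,K^2\}\le C\sum_{t\in\mathcal T^{(k)}}b_t+C'K^2\log T.$$

For large $T$, the last term is at most $\ell\le E^{(k)}$. Now use (12) and a union bound over the two values of $K$ and the at most $T$ episodes. ∎

### C. An accurate episode is informative

**Lemma 4.** *Let $\varepsilon$ be small enough and $C_1$ large enough. On the event of Lemma 3, every accurate episode $k$ that exhausts its budget satisfies*

$$\mathcal L_k(\vartheta)\ge cE^{(k)}\|\vartheta-\theta\|-C'\sqrt{E^{(k)}\log T}\qquad\text{for all }\vartheta\in\Theta.$$

*Proof.* Write $E=E^{(k)}$, and let sums over $t$ run over the episode. Write $X\approx X'$ when

$$\|X-X'\|\le C\varepsilon E+C'\sqrt{\ell E}.$$

In Steps 1 and 2, these constants may depend on an integer $\nu$, which is fixed in Step 2 before $\varepsilon$ is chosen. For large $T$ we have $\nu\le h$. By (12), the summands in the correlations below are bounded, so shifting their ranges by a bounded number of steps is harmless.

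**Step 1: orthogonality.** Let $\iota_t$ be an instrument $\zeta_t^\sigma$, or $\tilde\psi_{t-j}$ with $j\le\nu$. We claim that

$$\sum_tr_t\iota_t^\top\approx0. \tag{16}$$

The vector $\iota_t$ is part of $\Phi_t$, and its squared norms up to the end of the episode sum to at most $CE$. Apply (9), entry by entry, at both ends of the episode. With (G1), this gives

$$\Big\|\sum_t(v_t-\hat q_t)\iota_t^\top\Big\|\le C'\sqrt{\ell E}.$$

It remains to bound $\sum_t\|e_t\|\|\iota_t\|$, using (13) with $\varepsilon_t\le\varepsilon$. The first term of (13) contributes at most $C\varepsilon E$, by (12). The squares of the other terms sum to at most $C\varepsilon^2E+C$, by (12) and (G3) with $K=1/\varepsilon$. Here the times beyond the episode contribute at most $C\sum_jj\beta^j$. Cauchy–Schwarz proves (16).

**Step 2: the switching leaves a trace.** Let $z_t(s)=\operatorname{vec}(x_t,u_t(s))$. Define matrices $D_s$ and $G$, and a scalar $\mathcal X$, by

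$$D_s\psi_t=\theta_sz_t(s)-\theta_1z_t(1),\qquad G=\sum_t\psi_t\tilde\psi_t^\top,$$

$$\mathcal X=\sum_s\operatorname{Tr}(D_sGD_s^\top)=\sum_{s,t}\frac{\|D_s\psi_t\|^2}{1+\|\psi_t\|^2}.$$

We will show that $\mathcal X\ge cE$. Put

$$p_t(s)=P_sx_t+g_t(s),\qquad\chi_t=\operatorname{vec}(\psi_t,w_t,p_t),\qquad\xi_t(s)=(D_s-D_{s_t})\psi_t.$$

By (1) and (3), $\bar p_{t+1}(s)=\bar P_s(\theta_sz_t(s)-\xi_t(s))+\eta_t(s)$. Substituting in (6) and using the Riccati equations gives

$$\mathcal N_0\chi_t+\mathcal N_1\chi_{t+1}=\begin{pmatrix}\xi_t(s)\\ \Lambda_sr_t(s)-B_s^\top\bar P_s\xi_t(s)\\ L_s^\top\Lambda_sr_t(s)-A_s^\top\bar P_s\xi_t(s)\end{pmatrix}_{s\in\mathcal S}. \tag{17}$$

There is no silent motion, so $\mathcal N(\lambda)$ has full column rank on the closed unit disc. Its Smith normal form gives a real rational left inverse with no poles in that disc. Truncating the Taylor series of this inverse gives, for any $\mu>0$, matrices $M_j$ with

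$$\Big(\sum_{j<\nu}M_j\lambda^j\Big)\mathcal N(\lambda)=I-\sum_{j\le\nu}O_j\lambda^j,\qquad\sum_j\|O_j\|<\mu.$$

The same $M_j$ work in a neighborhood of $\theta$. By compactness, $\nu$ and a bound on $\|M_j\|$ can be chosen uniformly over $\Theta$. Let $C_\mu$ denote constants that depend on this choice. Reading $\lambda$ as the forward shift, we obtain

$$\chi_t=\sum_{j<\nu}M_j(\mathcal N_0\chi_{t+j}+\mathcal N_1\chi_{t+j+1})+\sum_{j\le\nu}O_j\chi_{t+j}.$$

Take the inner product of the $\psi$-block with $\tilde\psi_t$, and sum over the times for which $t,\dots,t+\nu$ lie in the episode. We have $\tilde\psi_t^\top\psi_t\ge a_t^2/2$, and (16) controls the terms of (17) that contain $r$. Hence

$$\frac E2-\nu\le C_\mu\varepsilon E+C'\sqrt{\ell E}+\sum_{j\le\nu}\sum_t\|\tilde\psi_t\|\Big(C_\mu\|\xi_{t+j}\|+\|O_j\|\,\|\chi_{t+j}\|\Big).$$

Split the double sum according to the size of $\psi_{t+j}$.

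- Each term with $\|\psi_{t+j}\|>K_0$ is at most $C_\mu$, by (12). By (G3), there are at most $CE/K_0^2$ such terms for each $j$.
- Over the times with $\|\psi_t\|\le K_0$, we have $\sum\|\xi_t\|^2\le CK_0^2\mathcal X$. By (5), (12) and (G3), we also have $\sum\|\chi_t\|^2\le CE$ over these times, with $C$ independent of $\mu$ and $K_0$.

Cauchy–Schwarz now gives

$$\frac E2-\nu\le\Big(C\mu+\frac{C_\mu}{K_0^2}+C_\mu\varepsilon\Big)E+C'\sqrt{\ell E}+C_\mu K_0\sqrt{E\mathcal X}.$$

Choose $\mu$, then $K_0$, then $\varepsilon$, so that the bracket is at most $1/8$. Since $E\ge C_1\ell$, a large $C_1$ makes $\nu+C'\sqrt{\ell E}\le E/8$. Thus $\mathcal X\ge cE$, with $c$ independent of $\varepsilon$. It follows that

$$\max_s\|D_sG\|\ge cE. \tag{18}$$

**Step 3: the trace reaches every direction.** Define

$$X^\sigma=\sum_tx_t(\zeta_t^\sigma)^\top,\qquad Z^{\sigma s}=\sum_tz_t(\zeta_{t+1}^{\sigma s})^\top.$$

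Shifting time by one step and using (1), (7) and (G2), we get

$$X^s\approx D_sG,\qquad X^{\sigma s}\approx\theta_sZ^{\sigma s}.$$

Next, $u_t(s)=-L_sx_t+r_t(s)+q_t(s)$. Therefore (G2) and (16) give

$$Z^{\sigma s}=\sum_tI_t(s)z_t(s)(\zeta_t^\sigma)^\top\approx\sum_tz_t(s)(\zeta_t^\sigma)^\top\approx[I;-L_s]X^\sigma.$$

By induction, each word $\sigma=(\sigma_0,\dots,\sigma_j)$ with $j\le n-1$ satisfies

$$Z^{\sigma s}\approx[I;-L_s]\,F_{\sigma_j}\cdots F_{\sigma_1}D_{\sigma_0}G. \tag{19}$$

For $y\ne0$, the span of the vectors $F_{\sigma_j}\cdots F_{\sigma_1}y$ grows with the allowed length until it is invariant. By Assumption 1, the lengths $0\le j\le n-1$ span $\mathbb R^n$. Compactness then gives

$$\max_{j\le n-1,\ \sigma}\|MF_{\sigma_j}\cdots F_{\sigma_1}y\|\ge c\|M\|\,\|y\|$$

for all $M\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$, uniformly over $\Theta$. Combining this with Assumption 2, (18) and (19),

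$$\max_{\sigma,s}\|(\theta_s-\vartheta_s)Z^{\sigma s}\|\ge\|\vartheta-\theta\|\big(cE-C\varepsilon E-C'\sqrt{\ell E}\big).$$

The last factor is at least $cE/2$ for small $\varepsilon$ and large $C_1$. Finally, the matrix for the word $\sigma s$ in $\mathcal L_k(\vartheta)$ equals

$$(\theta_s-\vartheta_s)Z^{\sigma s}+\sum_tw_t(\zeta_{t+1}^{\sigma s})^\top,$$

and (G2) bounds the second term. ∎

### D. Completion of the proof

Work on the event of Lemma 3. The true system is feasible in (11), with objective at most $C'\sqrt{\log T}$ by (G2). An accurate episode that precedes another episode must have exhausted its budget. Lemma 4 therefore gives

$$\|\hat\theta^{(k)}-\theta\|^2\le C'\log T/E^{(i)}\qquad\text{for all }k>N\text{ and all accurate }i<k. \tag{20}$$

One of the first $N$ episodes is accurate, because their models form an $\varepsilon$-net. Since $E^{(i)}\ge\log^3T$, (20) shows that every episode $k>N$ is accurate for large $T$.

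For $k\ge N+2$, apply (20) with $i=k-1$. For $k=N+1$, use the accurate net point and absorb the factor $2^N$ into $C'$. ∎

## Appendix III. Proof of Theorem 3

Bounded horizons have bounded cost, so let $T$ be large. The constants $C''$ may depend on $\varepsilon$, $p$ and $C_1$.

By Lemma 2 and Jensen's inequality, $\mathbb EU\le C''\ell$. By Theorem 1, it remains to bound $\mathbb E\sum_t\|e_t\|^2$.

By (13), we always have $\|e_t\|^2\le C(1+\|x_t\|^2)$. Using Lemma 2 and Hölder's inequality, fix $p$ so large that any event of probability at most $T^{-p}$ contributes at most $C$ to this expectation. This choice does not depend on $C_1$. Then choose $C_1$ as in Theorem 2, and let $\mathcal G$ be the event of that theorem.

Define

$$\mathcal E_t=\ell+\sum_{i\le t}a_i^2,\qquad\varphi_t=\frac{\ell^2}{\mathcal E_t^2}+\frac{\log T}{\mathcal E_t}.$$

In episode $k$ we have $\mathcal E_t\le5E^{(k)}$. In the first $N$ episodes, this gives $\mathcal E_t\le C''\ell$, while $\varepsilon_t\le\operatorname{diam}\Theta$. In later episodes, Theorem 2 applies. Hence $\varepsilon_t^2\le C''\varphi_t$ at all times on $\mathcal G$.

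On $\mathcal G$, every episode after the $N$-th is accurate. So $j_t\le N$ and $\|x_t\|^2\le C''V_t$. Also $\varphi_t\le4\varphi_{t+j}$ for $j\le h$, because $h\le\ell$. Inserting these facts and (12) in (13) gives, on $\mathcal G$,

$$\sum_t\|e_t\|^2\le C+C''\sum_t\varphi_t(V_t+b_t).$$

The sequence $\varphi_t$ is adapted and nonincreasing, and $V_1=0$. Multiplying (15) by $\varphi_t$ and summing yields

$$\mathbb E\sum_t\varphi_tV_t\le C\,\mathbb E\sum_t\varphi_tb_t.$$

Finally, on every mode path,

$$\sum_t\varphi_tb_t\le C\int_\ell^{\ell+T+1}\Big(\frac{\ell^2}{y^2}+\frac{\log T}{y}\Big)dy\le C\ell.$$

Thus $\mathbb E\sum_t\|e_t\|^2\le C''\ell$, which proves the theorem. ∎

## Appendix IV. Proof of Theorem 4

Full column rank on the closed disc is an open condition. Having no common invariant subspace is open by compactness of the Grassmannians. Since $F$ is continuous, self-excitation is open. Now let $d\ge3$.

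**Silent motions.** Assume that $A_1-A_2$ is invertible, which holds almost everywhere. Given a silent motion, put $y_s=\lambda\bar p_s$ and $G_s=B_sR_s^{-1}B_s^\top$. By (6),

$$u_s=-R_s^{-1}B_s^\top y_s,\qquad p_s=Q_sx+A_s^\top y_s,$$

and $A_sx-G_sy_s$ does not depend on $s$. Comparing modes 1 and 2 gives

$$x=Xy:=(A_1-A_2)^{-1}(G_1y_1-G_2y_2).$$

In particular $y\ne0$, since otherwise $\chi=0$. Moreover $y=\lambda\mathcal Ay$, and comparing modes 1 and 3 gives $\mathcal Cy=0$, where

$$(\mathcal Ay)_s=\sum_{s'}H_{ss'}(Q_{s'}Xy+A_{s'}^\top y_{s'}),\qquad\mathcal Cy=(A_1-A_3)Xy-G_1y_1+G_3y_3.$$

So a silent motion makes $(\mathcal C,\mathcal A)$ unobservable.

The Gram determinant of the observability matrix is a rational function of $(\theta,H)$ on the affine space where $H$ has unit row sums. It suffices to find one point of that space where it is nonzero. Take:

- $H$ to be the cyclic permutation matrix;
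- $A_1=2\operatorname{diag}(1,\dots,n)$, and $A_s=\operatorname{diag}(1,\dots,n)$ for $s\ne1$;
- the first column of $B_3$ to be all ones, with all other entries of the input matrices zero.

Then $X=0$, and $\mathcal A$ splits into one weighted cycle for each coordinate $i$. The eigenvalues of cycle $i$ are the $d$-th roots of $2i^d$. Hence each eigenvector is supported on a single coordinate and is nonzero in every mode. Since $G_3$ is a positive multiple of the all-ones matrix, $\mathcal Cy=G_3y_3\ne0$. The pair is observable by the Hautus test.

**Invariant subspaces.** Fix $B$ and $H$. If $K$ stabilizes $A$, then $tK$ stabilizes $tA$ for $t\in[0,1]$. The open set of stabilizable $A$ is therefore connected and contains zero. By the formula after (2), the analytic map $A\mapsto F$ has an invertible derivative at zero. Its image thus contains an open set.

The products of the $F_s$ of length at most $2n$ span all matrices exactly when a Gram determinant, which is a polynomial in $F$, is nonzero. This polynomial is not identically zero: take $F_1=\operatorname{diag}(1,\dots,n)$ and let $F_2$ be the cyclic shift.

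Its composition with $A\mapsto F$ is therefore a nonzero analytic function on a connected open set, and vanishes only on a null set. Off this set there is no nontrivial common invariant subspace. Fubini's theorem completes the proof. ∎

## Appendix V. Proofs of Theorems 5 and 6

For part 1 of Theorem 6, Assumption 1 holds on $\Theta_r$ for small $r$ by openness. Injectivity of $\Delta\mapsto\{\Delta_s[I;-L_s(\theta)]\}$ on $\mathcal V$ holds uniformly near $\theta^\circ$, which gives Assumption 2. Theorem 3 applies.

The rest of this appendix proves the lower bounds. Constants now depend on the instance, and $\varepsilon$ denotes the size of a perturbation.

### A. Two constructions

Let $\xi_t$ be i.i.d. and independent of the modes. Its coordinates are independent, with density proportional to $\cos^2(\pi x/(2x_0))$ on $[-x_0,x_0]$. We take $x_0$ small enough that the disturbances below satisfy $\|w_t\|\le1$.

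Under model $\varepsilon$, the system is $\theta^\varepsilon=\theta^\circ+\varepsilon\Delta$. The direction $\Delta$, reference gains $K$ and the disturbance are chosen in one of two ways.

**(W)** We take $K=L$ and $w_t=\xi_t$. The direction $\Delta\ne0$ satisfies $\Delta_s[I;-L_s]=0$ for all $s$.

**(S)** There are Schur stable matrices $Y,Z$ and matrices $X_s$ such that, for all $s$,

$$A_s-B_sK_s=Y,\qquad R_sK_s=B_s^\top\bar X_sZ,\qquad X_s=Q_s+A_s^\top\bar X_sZ. \tag{21}$$

For a matrix $D$, we take $\Delta_s=[D,0]$ and

$$y_1=0,\qquad y_{t+1}=Zy_t+\xi_t,\qquad w_t=y_{t+1}-(Y+\varepsilon D)y_t.$$

For part 1 of Theorem 5, (21) holds with $K=L$, $Y=Z=F$ and $X=P$.

For part 2 of Theorem 5, solve the last two equations of (21) for $X$ and $K$ as functions of the scalar $Z$. At the stated parameters, $\bar X_s=1$, $K_s=B_sZ$ and

$$(A_1-B_1K_1)-(A_2-B_2K_2)=1-3Z.$$

This has a simple zero at $Z=1/3$, where $Y=-5/6$. By the implicit function theorem, (21) is solvable for all nearby parameters, with $0<Z<1$, $|Y|<1$ and $\bar X_s>0$.

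### B. The comparator

In case (S), evaluate $P,F,\Lambda$ at $\theta^\varepsilon$, put $W=Z-Y-\varepsilon D$, and define $G_s$ and $M_s^\varepsilon$ by

$$G_s=F_s^\top(\bar P_sW+\bar G_sZ),\qquad M_s^\varepsilon=-\Lambda_s^{-1}B_s^\top(\bar P_sW+\bar G_sZ).$$

The solution is unique, because $G\mapsto\{F_s^\top\bar G_sZ\}$ has spectral radius below one. In case (W), put $M^\varepsilon=0$ and $y_t=0$. In both cases, (3) gives

$$\mathbb E[q_t(s)\mid\xi_{1:t-1}]=M_s^\varepsilon y_t+\mathcal O(\beta^{T-t}).$$

Let $\pi^*$ play $u_t=-L_{s_t}(\theta^\varepsilon)x_t+M_{s_t}^\varepsilon y_t$, and call its trajectory $z_t^*$. In case (S), $y_{t+1}=(Y+\varepsilon D)y_t+w_t$ is a stable causal filter of $w$. Hence $\pi^*\in\Pi_{\theta^\varepsilon}$ in both cases, for suitable $\kappa,\gamma$ and all small $\varepsilon$.

We claim that every policy satisfies

$$\mathbb E_\varepsilon\big[J_T^\pi-J_T^{\pi^*}\big]\ge c\,\mathbb E_\varepsilon\sum_t\|z_t-z_t^*\|^2-C. \tag{22}$$

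We may assume that $\pi$ has finite expected cost. The difference $\tilde z=z-z^*$ obeys (1) with zero disturbance. Let $\mathcal Q$ be its expected cost.

Average (4) over $\xi$ for both policies and subtract. By (4) with $w=0$, the terms quadratic in $\tilde z$ add up to $\mathcal Q$. The remaining terms are

$$\mathbb E\sum_t\mathcal O(\beta^{T-t})\|\tilde z_t\|\quad\text{and}\quad-2\,\mathbb E[\tilde x_{T+1}^\top P_{s_{T+1}}x^*_{T+1}].$$

Both are $\mathcal O(\sqrt{\mathcal Q})$, since $\|\tilde x_{T+1}\|\le C\|\tilde z_T\|$ and $\mathbb E\|x^*_{T+1}\|^2\le C$. This proves (22).

### C. The perturbation changes the optimal gain

Put $K^\varepsilon=L(\theta^\varepsilon)-M^\varepsilon$. We show that $K^0=K$ and $K'\ne0$, where a prime denotes the derivative at $\varepsilon=0$.

In case (W), write $\Delta_s=[\Delta A_s,\Delta B_s]$. Then $F_s'=-B_sL_s'$. Differentiating (2) gives $P'=0$, and then

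$$\Lambda_sL_s'=\Delta B_s^\top\bar P_sF_s.$$

Each $F_s$ is invertible because $A_s$ is. Also $\Delta B\ne0$, since $\Delta A_s=\Delta B_sL_s$ and $\Delta\ne0$. Hence $K'\ne0$.

In case (S), put $X_s^\varepsilon=P_s+G_s$. The Riccati equations at $\theta^\varepsilon$ give

$$\begin{aligned}B_s^\top\bar X_s^\varepsilon Z-R_sK_s&=\Lambda_s(K_s^\varepsilon-K_s),\\ Q_s+(A_s+\varepsilon D)^\top\bar X_s^\varepsilon Z-X_s^\varepsilon&=L_s^\top\Lambda_s(K_s^\varepsilon-K_s).\end{aligned} \tag{23}$$

By (21) and (23), both $X$ and $X^0$ solve

$$X_s=Q_s+L_s^\top R_sK_s+F_s^\top\bar X_sZ.$$

This equation has a unique solution, so $X^0=X$ and $K^0=K$.

Suppose that $K'=0$. Differentiating (23) and using $A_s=Y+B_sK_s$ gives

$$B_s^\top\bar X_s'Z=0,\qquad X_s'=D^\top\bar X_sZ+Y^\top\bar X_s'Z.$$

For one mode, choose $D$ with $D^\top PF=I-F^\top F$. Then $X'=I$, so $B^\top F=0$, a contradiction.

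For two modes, choose $D=1$. The first equation gives $\bar X_s'=0$, and the second then gives $X_s'=\bar X_sZ>0$ for both $s$. This is again a contradiction.

### D. The testing argument

Set $\varepsilon=T^{-1/4}$ and $o_t=u_t+K_{s_t}x_t$. Under model $\varepsilon$, we have $x_{t+1}=m_t^\varepsilon+\xi_t$, where $m_t^\varepsilon$ is a function of the observed history.

In case (W), $m_t^\varepsilon-m_t^0=\varepsilon\,\Delta B_{s_t}o_t$. In case (S), define

$$\delta_1^\varepsilon=0,\qquad\delta_{t+1}^\varepsilon=(Y+\varepsilon D)\delta_t^\varepsilon+B_{s_t}o_t.$$

Under model $\varepsilon$, this equals $x_t-y_t$. Hence $m_t^\varepsilon=\delta_{t+1}^\varepsilon+Z(x_t-\delta_t^\varepsilon)$. Stability of $Y$ gives

$$\sum_t\|\delta_t^\varepsilon\|^2\le C\sum_t\|o_t\|^2,\qquad\sum_t\|\delta_t^\varepsilon-\delta_t^0\|^2\le C\varepsilon^2\sum_t\|o_t\|^2.$$

In both cases, therefore, every history satisfies

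$$\sum_t\|m_t^\varepsilon-m_t^0\|^2\le C\varepsilon^2\sum_t\|o_t\|^2. \tag{24}$$

For a small constant $\mu$, let $\mathcal D$ be the event $\{\sum_t\|o_t\|^2\le\mu\sqrt T\}$.

Under model $0$, the comparator satisfies $u_t^*=-K_{s_t}x_t^*$. In case (S), this follows by induction from $x_t^*=y_t$ and $K^0=K$. Thus $\|o_t\|\le C\|z_t-z_t^*\|$. If $\mathbb P_0(\mathcal D)<3/4$, then (22) gives expected regret $\Omega(\sqrt T)$ under model $0$.

Suppose instead that $\mathbb P_0(\mathcal D)\ge3/4$. Consider the modified policy that plays $o_t=0$ from the first time its accumulated $\sum\|o_t\|^2$ would exceed $\mu\sqrt T$. Under either model, the probability that it never intervenes equals that of $\mathcal D$. For this policy, the left side of (24) is always at most $C\mu$.

The square root of the noise density has a square-integrable weak gradient. The Hellinger affinity of two translates by $m$ and $m'$ is therefore at least $1-C\|m-m'\|^2$. The geometric mean of the two history densities is a probability density multiplied by the product of the one-step affinities. Its integral is thus at least $1-C\mu$.

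The total variation distance is consequently at most $\sqrt{2C\mu}$. For small $\mu$, we conclude that $\mathbb P_\varepsilon(\mathcal D)\ge1/2$.

Return to the original policy. Under model $\varepsilon$,

$$[L_{s_t}(\theta^\varepsilon),I](z_t-z_t^*)=o_t+(K_{s_t}^\varepsilon-K_{s_t})x_t+M_{s_t}^\varepsilon\delta_t^\varepsilon,$$

where the last term is absent in case (W). Hence

$$\sum_t\|(K_{s_t}^\varepsilon-K_{s_t})x_t\|^2\le C\sum_t\|z_t-z_t^*\|^2+C\sum_t\|o_t\|^2. \tag{25}$$

Since $K'\ne0$, some mode has $\|K_s^\varepsilon-K_s\|\ge c\varepsilon$. At each time, this mode has conditional probability at least $\min_{s,s'}H_{ss'}$. The state $x_t$ contains the fresh term $\xi_{t-1}$, which is symmetric, has a density and is independent of $s_t$. Thus each summand on the left of (25) with $t\ge2$ exceeds $c\varepsilon^2$ with conditional probability at least $c$.

By Azuma's inequality, the left side of (25) is at least $c\varepsilon^2T=c\sqrt T$ with probability tending to one. Intersect this event with $\mathcal D$ and take $\mu$ small. Then $\sum_t\|z_t-z_t^*\|^2\ge c\sqrt T$ with probability at least $1/4$, and (22) gives expected regret $\Omega(\sqrt T)$ under model $\varepsilon$.

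In both models, the disturbance is independent of the modes and of the seed. Some fixed realization $w$ therefore has regret $\Omega(\sqrt T)$. Construction (S) proves Theorem 5, and construction (W) proves part 2 of Theorem 6. ∎
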